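# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR THE ALTERNATED INERTIAL RELAXED TSENG METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ofem, Mebawondu, Agbonkhese, Ugwunnadi and Narain stated a weak convergence theorem for an alternated inertial relaxed Tseng method, applied to a quasi-monotone variational inequality and finitely many demimetric operators. We show that the theorem is false as printed, even in the plane and with a Minty solution. We then give a short proof of its conclusion under one additional condition on the operator and three on the parameters. Examples show that none of the four can be deleted. The limit is also a common fixed point if the weights of the fixed point step stay away from zero. The accompanying linear convergence theorem is also false as printed, and we prove it under restrictions on the step size and the inertia.

*2020 Mathematics Subject Classification:* 47H09, 47H10, 47J25.

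*Keywords:* Variational inequality, quasi-monotone operator, demimetric operator, alternated inertia, Tseng method.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal G\subset\mathcal H$ is nonempty, closed and convex, and $P_{\mathcal G}$ is the metric projection. The variational inequality problem for $\mathcal K:\mathcal H\to\mathcal H$ is to

$$\text{find }u\in\mathcal G\quad\text{such that}\quad\langle\mathcal Ku,v-u\rangle\ge0,\quad\forall v\in\mathcal G.\tag{1.1}$$

Its dual, or Minty, problem has $\mathcal Kv$ in place of $\mathcal Ku$. We denote the two solution sets by $\mathcal V$ and $\mathcal V_D$.

For monotone Lipschitz operators, Korpelevich [5] solved (1.1) with two projections per step. Tseng's method [16] needs only one:

$$v_m=P_{\mathcal G}(u_m-\lambda\mathcal Ku_m),\qquad u_{m+1}=v_m+\lambda(\mathcal Ku_m-\mathcal Kv_m).\tag{1.2}$$

Boţ, Csetnek and Vuong [2] studied a relaxed form for pseudomonotone operators. Liu and Yang [6] treated quasi-monotone, sequentially weakly continuous operators for which $\mathcal V_D\ne\emptyset$ and only finitely many zeros lie in $\mathcal G\setminus\mathcal V_D$. Alternated inertia, due to Mu and Peng [7], was applied to (1.1) by Shehu and Iyiola [14] and by Ogbuisi, Shehu and Yao [9].

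Ofem et al. [8] combined these techniques with a fixed point step. Their main result [8, Lemma 4.2] asserts that, under Conditions A and B below, Algorithm 3.2 converges weakly to a point of $\mathcal V$. Their proof also places the limit in the common fixed point set. Example 6.1 shows that the iterates need not converge at all, so **the statement cannot be proved at its printed strength**.

**Question:** Under which additional hypotheses does the conclusion of [8] hold, and can it then be proved briefly?

We add the four hypotheses in Condition C, each of which repairs a particular step of [8]. With these, Theorem 4.3 gives the printed conclusion for the unchanged algorithm. Theorem 4.2 gives a common solution when, moreover, $\liminf\beta_m\psi_m>0$. Two devices shorten the argument.

1. We apply quasi-monotonicity on one fixed ball. A single inequality then identifies the weak cluster points. The resulting dichotomy is essentially that of Liu and Yang [6]. The arguments in [8, Lemma 4.1] and, more recently, [12, Lemma 4.3] use case distinctions, further subsequences and auxiliary perturbation sequences, all of which we avoid. Related perturbation and neighbourhood arguments occur in the existence theory [1, 3].
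2. We follow the extrapolated points $w_m$ instead of the iterates $u_m$. They obey a relaxed iteration without inertia, so one estimate covers even and odd indices. The equivalence of alternated inertia and alternated relaxation was pointed out by Iutzeler and Hendrickx [4, Section 3.3].

The other ingredients are Tseng's estimate and Opial's argument, both proved below. No lemma of [8] is assumed.

Section 2 contains two elementary facts, and Section 3 states the algorithm and hypotheses. Sections 4 and 5 treat weak and linear convergence. Section 6 gives the counterexamples, and Section 7 concludes.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. We use the standard relations

$$\|(1-a)u+av\|^2=(1-a)\|u\|^2+a\|v\|^2+a(a-1)\|u-v\|^2\qquad(a\in\mathbb R),\tag{2.1}$$

$$\langle u-P_{\mathcal G}u,P_{\mathcal G}u-x\rangle\ge0\qquad(x\in\mathcal G).\tag{2.2}$$

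**Definition 2.1.** With $u,v$ ranging over $\mathcal H$, the operator $\mathcal K$ is

- *quasi-monotone* if $\langle\mathcal Ku,v-u\rangle>0$ implies $\langle\mathcal Kv,v-u\rangle\ge0$;
- *pseudomonotone* if $\langle\mathcal Ku,v-u\rangle\ge0$ implies $\langle\mathcal Kv,v-u\rangle\ge0$;
- *$\sigma$-strongly pseudomonotone*, where $\sigma>0$, if $\langle\mathcal Ku,v-u\rangle\ge0$ implies $\langle\mathcal Kv,v-u\rangle\ge\sigma\|v-u\|^2$;
- *demiclosed at zero* if $x_k\rightharpoonup x$ and $\mathcal Kx_k\to0$ imply $\mathcal Kx=0$.

An operator $S$ with nonempty fixed point set $F(S)$ is *$\tau$-demimetric* [15], where $\tau<1$, if

$$2\langle u-p,u-Su\rangle\ge(1-\tau)\|u-Su\|^2\qquad(u\in\mathcal H,\ p\in F(S)).\tag{2.3}$$

The definition of quasi-monotonicity in [8] has a sign misprint. The standard one above is the one used in its proofs.

If $\mathcal K$ is continuous, then $\mathcal V_D\subset\mathcal V$: test the dual inequality at $u+t(v-u)$, divide by $t$, and let $t\downarrow0$.

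**Lemma 2.2.** *Let $d_m,b_m,e_m\ge0$ satisfy $d_{m+1}\le d_m-b_m+e_m$ for large $m$, with $\sum e_m<\infty$. Then $\{d_m\}$ converges and $\sum b_m<\infty$.*

*Proof.* The nonnegative sequence $d_m+\sum_{j\ge m}e_j$ eventually decreases by at least $b_m$ at step $m$. □

**Lemma 2.3** (Opial [10]). *Suppose $\Omega\ne\emptyset$ and $\|x_m-p\|$ converges for each $p\in\Omega$. Then $\{x_m\}$ has at most one weak cluster point in $\Omega$. If all its weak cluster points lie in $\Omega$, it converges weakly.*

*Proof.* For $p,q\in\Omega$, subtracting the squared distances shows that $\langle x_m,p-q\rangle$ converges. If both are weak cluster points, then $\langle p,p-q\rangle=\langle q,p-q\rangle$, so $p=q$. A bounded sequence with only one weak cluster point converges weakly. □

## 3. The algorithm

**Assumption 3.1.** Conditions A and B are those of [8]. Condition C is added here.

**Condition A.**

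1. $\mathcal K$ is quasi-monotone and $L$-Lipschitz on $\mathcal H$.
2. $S_1,\dots,S_N:\mathcal H\to\mathcal H$ are $\tau$-demimetric, and each $I-S_i$ is demiclosed at zero.
3. $\Gamma=\mathcal V\cap F\ne\emptyset$, where $F=\bigcap_iF(S_i)$.

**Condition B.**

1. $\lambda_1,\theta>0$, $\ \mu,\phi\in(0,1)$ and $0<\beta<1/(1+\mu)$.
2. $\alpha_m,\beta_m,\psi_m\in(0,1)$, $\ \lim\alpha_m\in(0,1)$ and $0<\epsilon_m=o(\alpha_m)$.
3. $p_m,\delta_m\ge1$ and $\chi_m\ge0$, with $\liminf p_m=1$, $\ \sum(\delta_m-1)<\infty$ and $\sum\chi_m<\infty$.

**Condition C.**

- **(C1)** If $x_k\in\mathcal G$, $x_k\rightharpoonup x$ and $\mathcal Kx_k\to0$, then $x\in\mathcal V_D$.
- **(C2)** $\limsup\beta_m\psi_m<1-\tau$.
- **(C3)** $p_m\to1$.
- **(C4)** Either $\sum\epsilon_m^2<\infty$, or $(1+\theta_{m+1})\alpha_m\le1$ for all large even $m$, where $\theta_m\le\theta$ is defined below.

**Algorithm 3.2** ([8]). Choose $u_0,u_1\in\mathcal H$. For $m\ge1$, carry out the following steps, reading a quotient with zero denominator as $+\infty$.

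**Step 1:** Put $\theta_m=\min\{\theta,\epsilon_m/\|u_m-u_{m-1}\|\}$ and

$$w_m=\begin{cases}u_m,&m\text{ even},\\u_m+\theta_m(u_m-u_{m-1}),&m\text{ odd},\end{cases}\qquad v_m=P_{\mathcal G}(w_m-\beta\lambda_m\mathcal Kw_m),$$

$$\lambda_{m+1}=\min\left\{\frac{\mu p_m\|w_m-v_m\|}{\|\mathcal Kw_m-\mathcal Kv_m\|},\ \chi_m+\delta_m\lambda_m\right\}.$$

**Step 2:** Put $\gamma_m=\beta_m\psi_m$ and

$$y_m=v_m+\beta\lambda_m(\mathcal Kw_m-\mathcal Kv_m),\qquad z_m=(1-\phi)w_m+\phi y_m,$$

$$t_m=\frac1N\sum_{i=1}^N\big(z_m-\gamma_m(z_m-S_iz_m)\big).$$

**Step 3:** Put $u_{m+1}=(1-\alpha_m)w_m+\alpha_mt_m$.

Step 2 is formula (3.5) of [8] with the operator $T_m$ written out.

**Remark 3.3.** By induction,

$$\min\{\lambda_1,\mu/L\}\le\lambda_m\le M:=\Big(\lambda_1+\sum\chi_j\Big)\prod\delta_j.$$

Hence $\lambda_{m+1}\le\lambda_m+M(\delta_m-1)+\chi_m$, and $\lambda_m$ has a positive limit by Lemma 2.2. The step size rule gives

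$$\|y_m-v_m\|\le\kappa_m\|w_m-v_m\|,\qquad\kappa_m:=\beta\mu p_m\lambda_m/\lambda_{m+1}.\tag{3.1}$$

Under (C3), $\kappa_m\to\beta\mu<1$.

**Remark 3.4.** Condition (C1) holds for every monotone $\mathcal K$, because $\langle\mathcal Kv,v-x_k\rangle\ge\langle\mathcal Kx_k,v-x_k\rangle\to0$. It holds for pseudomonotone, sequentially weakly continuous $\mathcal K$, because then $\mathcal Kx=0$. It holds vacuously if $\|\mathcal K\cdot\|$ is bounded away from zero on bounded subsets of $\mathcal G$.

**Remark 3.5.** Condition C corresponds to the following steps of [8]. Equation numbers in this remark refer to that paper.

- The derivation of (4.26) treats points of $\Gamma$ as Minty solutions, and (4.15) takes the norms $\|\mathcal Kv_m\|$ to be bounded away from zero. Neither follows from A and B. We use (C1) in their place. Our proof of Theorem 4.2 works equally well if one assumes $\Gamma\subset\mathcal V_D$ and $\liminf\|\mathcal Kv_m\|>0$ instead.
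- The fixed point argument uses $\psi_m<1-\tau$ and positive lower bounds for $\beta_m(1-\beta_m)$ and $\psi_m$. These imply (C2) and $\liminf\gamma_m>0$.
- Condition (C3) is used in (4.6) and after (4.27).
- The factor $1-\alpha_{2m}+\theta_{2m+1}\alpha_{2m}$ in (4.34) should be $1-\alpha_{2m}-\theta_{2m+1}\alpha_{2m}$. Its nonnegativity is the second alternative in (C4).

## 4. Convergence analysis

Quasi-monotonicity is used only in the next lemma.

**Lemma 4.1.** *Let $\mathcal K$ be continuous and quasi-monotone on $\mathcal H$. Suppose that $x_k\in\mathcal G$, $x_k\rightharpoonup u^*$, and $\limsup_k\langle\mathcal Kx_k,x_k-x\rangle\le0$ for every $x\in\mathcal G$. Then $u^*\in\mathcal V_D$ or $\mathcal Kx_k\to0$.*

*Proof.* Since $\mathcal G$ is weakly closed, $u^*\in\mathcal G$. If $u^*\notin\mathcal V_D$, choose $x\in\mathcal G$ with $\langle\mathcal Kx,u^*-x\rangle>0$. As $\{x_k\}$ is bounded and $\mathcal K$ is continuous at $x$, there are $\rho>0$ and $k_0$ such that $\langle\mathcal Ky,x_k-y\rangle>0$ whenever $\|y-x\|\le\rho$ and $k\ge k_0$. Quasi-monotonicity gives $\langle\mathcal Kx_k,x_k-y\rangle\ge0$. Minimizing over these $y$ yields

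$$\rho\|\mathcal Kx_k\|\le\langle\mathcal Kx_k,x_k-x\rangle\qquad(k\ge k_0).$$

Hence $\mathcal Kx_k\to0$. □

Under (C1), both alternatives give $u^*\in\mathcal V_D$. Taking constant sequences shows in particular that $\mathcal V=\mathcal V_D$.

**Theorem 4.2.** *Assume Conditions A, B and C, and $\liminf\beta_m\psi_m>0$. Then the sequence $\{u_m\}$ of Algorithm 3.2 converges weakly to a point of $\Gamma$.*

*Proof.* **The Tseng step.** By (2.2) and the definition of $y_m$,

$$\beta\lambda_m\langle\mathcal Kv_m,v_m-x\rangle\le\langle w_m-y_m,v_m-x\rangle\qquad(x\in\mathcal G).\tag{4.1}$$

For $x=q\in\mathcal V_D$ the left side is nonnegative, so

$$0\le2\langle w_m-y_m,v_m-q\rangle=\|w_m-q\|^2-\|y_m-q\|^2-\|w_m-v_m\|^2+\|y_m-v_m\|^2.$$

By (3.1) and convexity of the squared norm,

$$\|z_m-q\|^2\le\|w_m-q\|^2-\phi(1-\kappa_m^2)\|w_m-v_m\|^2\qquad(q\in\mathcal V_D).\tag{4.2}$$

**The fixed point step.** Let $r_m=\big(\frac1N\sum_i\|z_m-S_iz_m\|^2\big)^{1/2}$, so that $\|t_m-z_m\|\le\gamma_mr_m$. Convexity and (2.3) give

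$$\|t_m-p\|^2\le\|z_m-p\|^2-\gamma_m(1-\tau-\gamma_m)r_m^2\qquad(p\in F).\tag{4.3}$$

**The inertial step.** Put $a_m=\alpha_m$ for odd $m$ and $a_m=(1+\theta_{m+1})\alpha_m$ for even $m$. In both cases

$$w_{m+1}=(1-a_m)w_m+a_mt_m.\tag{4.4}$$

With $e_m=a_m\max\{a_m-1,0\}\|t_m-w_m\|^2$, identity (2.1) gives

$$\|w_{m+1}-x\|^2\le\|w_m-x\|^2+a_m\big(\|t_m-x\|^2-\|w_m-x\|^2\big)+e_m\qquad(x\in\mathcal H).\tag{4.5}$$

If $a_m\le1$, then $e_m=0$. Otherwise $m$ is even and $b:=\theta_{m+1}\alpha_m>1-\alpha_m$. Then

$$a_m-1\le b,\qquad a_m\le\frac b{1-\alpha_m},\qquad b\|t_m-w_m\|=\theta_{m+1}\|u_{m+1}-u_m\|\le\epsilon_{m+1},$$

so $e_m\le\epsilon_{m+1}^2/(1-\alpha_m)$. Either alternative in (C4) therefore gives $\sum e_m<\infty$.

**Passage to the limit.** Let $p\in\Gamma=\mathcal V_D\cap F$, and insert (4.2) and (4.3) into (4.5). By (C2), (C3) and $a_m\ge\alpha_m$, there is $c>0$ such that, for large $m$,

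$$\|w_{m+1}-p\|^2\le\|w_m-p\|^2-c\big(\|w_m-v_m\|^2+\gamma_mr_m^2\big)+e_m.\tag{4.6}$$

By Lemma 2.2, $\|w_m-p\|$ converges, $w_m-v_m\to0$, and $\sum\gamma_mr_m^2<\infty$. Thus each of $y_m,z_m,t_m,u_{m+1}$ differs from $w_m$ by a sequence tending to zero.

Suppose $w_{m_k}\rightharpoonup u^*$. By (4.1) and $\inf\lambda_m>0$, Lemma 4.1 applies to $x_k=v_{m_k}$. Together with (C1) and the demiclosedness of each $I-S_i$, it gives

$$u^*\in\mathcal V_D,\qquad\text{and}\qquad u^*\in\Gamma\ \text{ if }\ r_{m_k}\to0.\tag{4.7}$$

Finally, $\liminf\gamma_m>0$ forces $r_m\to0$. By Lemma 2.3, $\{w_m\}$, and hence $\{u_m\}$, converges weakly to a point of $\Gamma$. □

The lower bound on $\gamma_m$ entered only in the last paragraph. The conclusion printed in [8, Lemma 4.2] does not require it.

**Theorem 4.3.** *Under Conditions A, B and C, the sequence $\{u_m\}$ of Algorithm 3.2 converges weakly to a point of $\mathcal V$.*

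*Proof.* Everything up to (4.7) remains valid. Let $q\in\mathcal V=\mathcal V_D$. From (4.2), (4.5), $\|t_m-z_m\|\le\gamma_mr_m$ and boundedness, there is a constant $C_q$ such that, for large $m$,

$$\|w_{m+1}-q\|^2\le\|w_m-q\|^2+C_q\gamma_mr_m+e_m.\tag{4.8}$$

If $\liminf r_m>0$, then $\sum\gamma_mr_m<\infty$, and Lemmas 2.2 and 2.3 apply with $\Omega=\mathcal V$.

Suppose $\liminf r_m=0$, and let $q$ be any weak cluster point of $\{w_m\}$. Choose $w_{m_k}\rightharpoonup q$ with $\sum_{m\ge m_k}\gamma_mr_m^2\le k^{-2}$. Let $n_k$ be the first index $n\ge m_k$ with $r_n\le1/k$. Then $\sum_{m_k\le m<n_k}\gamma_mr_m\le1/k$, so (4.8) gives

$$\|w_{n_k}-q\|^2\le\|w_{m_k}-q\|^2+o(1).$$

By (4.7), we may pass to a subsequence with $w_{n_k}\rightharpoonup p\in\Gamma$. Writing $\ell=\lim\|w_m-p\|^2$ and taking limits, we obtain $\ell+\|p-q\|^2\le\ell-\|p-q\|^2$. Thus $q=p\in\Gamma$, and Lemma 2.3 applies with $\Omega=\Gamma$. □

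The same argument covers hypotheses of the type used in [6].

**Corollary 4.4.** *Theorem 4.2 remains true if (C1) is replaced by the following: $\mathcal V_D\cap F\ne\emptyset$, $\mathcal K$ is demiclosed at zero, and $\mathcal K$ has at most countably many zeros in $\mathcal G\setminus\mathcal V_D$.*

*Proof.* Estimate (4.6) holds for $p\in\mathcal V_D\cap F$. Every weak cluster point of $\{w_m\}$ lies in $F\cap\mathcal G$ and, by Lemma 4.1, belongs to $\mathcal V_D$ or is a zero of $\mathcal K$. So the set $W$ of these points is contained in $\Gamma$. It is countable, since at most one of them lies in $\mathcal V_D\cap F$ by Lemma 2.3.

We finish with Ostrowski's argument [11]. For $h\in\mathcal H$, the bounded real sequence $\langle w_m,h\rangle$ has increments tending to zero. Its cluster set $\{\langle w,h\rangle:w\in W\}$ is therefore an interval. Being countable, it is a point. Hence $W$ is a singleton. □

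## 5. Linear convergence

**Algorithm 5.1** ([8]). Carry out Step 1 of Algorithm 3.2 and put $u_{m+1}=v_m$.

According to [8, Theorem 5.2], this method converges R-linearly for strongly pseudomonotone Lipschitz operators, with no relation required between the step size and the modulus. Example 6.5 disproves this. The following version holds.

**Theorem 5.2.** *Let $\mathcal K$ be Lipschitz and $\sigma$-strongly pseudomonotone, let $p\in\mathcal V$, and assume Condition B. Suppose that some $k\in(0,1)$ satisfies, for all large $m$,*

$$1+2\sigma\beta\lambda_m-\kappa_m^2\ge k^{-2},\qquad\theta_m\le\frac{1-k}{1+k}.$$

*Then the sequence of Algorithm 5.1 satisfies $\|u_m-p\|=O(k^{m/2})$.*

*Proof.* Strong pseudomonotonicity, (4.1) and (3.1) give, as in [8, (5.8)],

$$\begin{aligned}2\sigma\beta\lambda_m\|v_m-p\|^2&\le2\langle w_m-v_m,v_m-p\rangle+2\kappa_m\|w_m-v_m\|\|v_m-p\|\\&\le\|w_m-p\|^2-(1-\kappa_m^2)\|v_m-p\|^2.\end{aligned}$$

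Thus $\|u_{m+1}-p\|\le k\|w_m-p\|$ for large $m$. For large even $m$, the triangle inequality yields

$$\|w_{m+1}-p\|\le\big((1+\theta_{m+1})k+\theta_{m+1}\big)\|u_m-p\|\le\|u_m-p\|.$$

Both $\|u_{m+1}-p\|$ and $\|u_{m+2}-p\|$ are therefore at most $k\|u_m-p\|$. □

## 6. Examples

Unless stated otherwise, we take $\mathcal G=\mathcal H$, $N=1$, $S_1=I$, $\tau=0$, $u_0=u_1=w_1$, and

$$\lambda_1=\mu=\beta=\phi=\alpha_m=\beta_m=\psi_m=\tfrac12,\qquad\theta=p_m=\delta_m=1,\qquad\chi_m=0,\qquad\epsilon_m=1/m.$$

We regard $\mathbb C$ as the real Euclidean plane, with closed unit disc $B$.

Each of Examples 6.1–6.4 is finite-dimensional and satisfies Conditions A and B, the bound $\liminf\gamma_m>0$, and all of Condition C except the part named. Convergence of $\{u_m\}$ would imply convergence of $\{w_m\}$, so it suffices to show that $\{w_m\}$ diverges.

**Example 6.1** (without (C1)). Let $\mathcal H=\mathbb C$, $w_1=2$, and

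$$\mathcal Ku=i(u-P_Bu)=ig(u)u,\qquad g(u)=1-\frac1{\max\{1,|u|\}}.$$

The operator $\mathcal K$ is $1$-Lipschitz because $I-P_B$ is. Both $\mathcal K$ and $-\mathcal K$ are quasi-monotone, since $g\ge0$ and

$$\langle\mathcal Ku,v-u\rangle=g(u)\langle iu,v\rangle,\qquad\langle\mathcal Kv,v-u\rangle=g(v)\langle iu,v\rangle.$$

Moreover, $\Gamma=B$ and $0\in\mathcal V_D$.

Here $\lambda_m=1/2$. Put $g_m=g(w_m)$, $g_m'=g(v_m)$ and $h_m=a_m/8\in[1/16,1/8]$. Then $v_m=(1-ig_m/4)w_m$, so $g_m\le g_m'<1$. By (4.4),

$$w_{m+1}=w_m-h_m\mathcal Kv_m=\big(1-\tfrac14h_mg_mg_m'-ih_mg_m'\big)w_m.\tag{6.1}$$

If $|w_m|>1$, then $g_m|w_m|=|w_m|-1$. Bounding the modulus of the factor in (6.1) below by its real part, we get

$$|w_{m+1}|-1\ge\big(1-\tfrac14h_mg_m'\big)(|w_m|-1).$$

Hence $|w_m|>1$ for every $m$. If $\sum g_m'$ were finite, this inequality would give $\inf|w_m|>1$, and so $\inf g_m'>0$, a contradiction. Thus $\sum g_m'=\infty$.

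By (6.1), step $m$ turns $w_m$ clockwise through an angle in $[\arctan(g_m'/16),\pi/2)$. These angles have infinite sum. The sequence therefore winds around $B$ infinitely often while remaining outside it, and does not converge.

Non-summable rotations are a familiar source of nonconvergence; see, for instance, [13]. Here the factor $g$ produces them although the step size is constant.

**Example 6.2** (without (C2)). Let $\mathcal H=\mathbb R$, $\mathcal K=0$, $w_1=1$ and $S_1u=-23u$, which is demimetric with $\tau=11/12$. Then $w_{m+1}=(1-6a_m)w_m$ with $a_m\ge1/2$, so $|w_{m+1}|\ge2|w_m|$.

**Example 6.3** (without (C3)). Let $\mathcal H=\mathbb R$, and take the monotone operator $\mathcal Ku=\max\{-1,\min\{8u,1\}\}$. Let $\lambda_1=2$ and $w_1=9/8$. For even $m$, change the defaults to

$$p_m=8,\qquad\alpha_m=\frac12-\frac1{2m},\qquad\epsilon_{m+1}=\frac1{4m}.$$

By induction, $\lambda_m=2$, $|t_m-w_m|=1/2$ and $a_m=1/2$ for all $m$, with $\theta_{m+1}=1/(m-1)$ for even $m$. The pair $(w_m,v_m)$ equals $(9/8,1/8)$ for odd $m$ and $(7/8,-1/8)$ for even $m$.

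**Example 6.4** (without (C4)). Let $\mathcal H=\mathbb C\times\mathbb R$, $\mathcal K=0$, $\theta=17$, and

$$S_1(\xi,\eta)=\big(e^{i\eta^2/2}P_B\xi,\,0\big).$$

This map is continuous and has fixed point set $B\times\{0\}$. For $p\in B$,

$$|e^{i\eta^2/2}P_B\xi-p|^2\le|P_B\xi-p|^2+2|e^{i\eta^2/2}-1|\le|\xi-p|^2+\eta^2.$$

So $S_1$ is quasi-nonexpansive, that is, $0$-demimetric.

Write $w_m=(\xi_m,\eta_m)$, with $\xi_1=1/2$ and $\eta_1>0$ small. We have $w_{m+1}=w_m+c_m(S_1w_m-w_m)$, where $c_m=a_m/4$. For odd $m$, $c_m=1/8$. For $m=2j$, prescribe

$$c_m=1+\tfrac87\sqrt{j/(j+1)}.$$

This requires $\theta_{m+1}=8c_m-1\in(7,17)$, which is achieved by choosing $\epsilon_{m+1}=(8c_m-1)\|u_{m+1}-u_m\|$.

Since $\eta_{m+1}=(1-c_m)\eta_m$, we get $\eta_{2j}^2=\eta_2^2/j$. Hence $\omega_m:=\eta_m^2/2$ lies between two positive absolute multiples of $\eta_1^2/m$. As long as $\xi_m\in B$,

$$\xi_{m+1}=\big(1+c_m(e^{i\omega_m}-1)\big)\xi_m=\exp\big(ic_m\omega_m+O(\omega_m^2)\big)\xi_m.$$

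Because $\sum\omega_m^2=O(\eta_1^4)$, a sufficiently small $\eta_1$ ensures $1/4\le|\xi_m|\le3/4$ for all $m$. The argument of $\xi_m$ tends to infinity with increments tending to zero, so $\{w_m\}$ diverges. Finally, $0<\epsilon_m=O(m^{-1/2})$, so Condition B holds.

**Example 6.5** (Algorithm 5.1). Let $\mathcal H=\mathbb C$, $u_0=u_1=1$, and $\mathcal Ku=\zeta u$, where $|\zeta|=1$ and $\operatorname{Re}\zeta=1/16$. This operator is strongly monotone and $1$-Lipschitz, and $\lambda_m=1/2$. We have $u_{m+1}=bw_m$, where $b=1-\zeta/4$ and $|b|^2=33/32$. For any nonnegative inertial parameters, however small,

$$|u_{2m+2}|=|b|\,\big|(1+\theta_{2m+1})b-\theta_{2m+1}\big|\,|u_{2m}|\ge\tfrac{33}{32}|u_{2m}|.$$

Since $u_2=b\ne0$, the iterates are unbounded.

## 7. Conclusion

Both convergence statements of [8] fail under their printed hypotheses. After Condition C is added, the weak convergence statement holds, and no part of that condition can simply be omitted. When $\liminf\beta_m\psi_m>0$, convergence to a common solution follows from the ball inequality in Lemma 4.1, the estimate (4.6) and Opial's argument. Linear convergence holds under the step size and inertia restrictions of Theorem 5.2.
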